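# A strict hierarchy of conic cuts for mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the cone in which cuts are written can decide whether branch-and-cut needs linearly or exponentially many steps. For a proper semialgebraic cone $\mathcal K$, let $\kappa(\mathcal K)$ be the dimension of the set of normalized extreme rays of its dual. For each fixed $m$ we construct infeasible mixed 0–1 linear programs with $O(n)$ variables and constraints and $O(n\log n)$-bit coefficients. If $\kappa(\mathcal K)\ge m$, then $O(n)$ cuts over $\mathcal K$, each obtained by lifting one variable, prove infeasibility without branching. If $\mathcal K$ is fixed and $\kappa(\mathcal K)<m$, then every branch-and-cut proof with cuts over $\mathcal K$ in the original variables uses $2^{\Omega(n)}$ disjunctive terms. The lower bound allows arbitrary disjunctions on the binary variables, and any fixed level of the standard hierarchies with multipliers in those variables. Thus every nonpolyhedral proper semialgebraic cone can be exponentially more efficient than linear cuts, and the second-order and semidefinite cones each form a strict hierarchy.

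**Keywords** Conic lifting · Branch-and-cut · Lower bounds · Integer programming

**Mathematics Subject Classification** 90C11 · 90C25 · 90C57 · 03F20

## 1 Introduction

A conic cut for a mixed-integer program in variables $z$ is a valid inequality

$$h-Fz\in\mathcal K, \tag{1}$$

where $\mathcal K\subseteq\mathbb R^p$ is a closed convex cone. We call (1) a *$\mathcal K$-inequality*. The usual choices are $\mathbb R_+$, the second-order cone $\mathcal Q^p\subseteq\mathbb R^p$, and the cone $\mathcal S^k_+$ of positive semidefinite matrices of order $k$.

Atamtürk and Narayanan [2] extended lifting to such inequalities, and allowed the cone of the cut to differ from that of the constraints. They expected the procedure to be effective, and illustrated it with cuts over $\mathcal Q^3$. Conic cuts have also been derived by rounding [1] and from disjunctions [8,22]. Other work generates linear cuts even for conic problems [24].

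This raises the question of whether the choice of cone changes which problems can be solved with few cuts. For a fixed cone there is reason to doubt it. The cone $\mathcal Q^3$ has polyhedral approximations of size logarithmic in the inverse accuracy, and every $\mathcal Q^p$ can be represented with copies of $\mathcal Q^3$ [9]. Both constructions, however, introduce variables.

Most lower bounds for cutting planes concern linear inequalities. Pudlák [26] treats Chvátal–Gomory cuts, and Dash [12] treats split cuts. Dadush and Tiwari [11] and Gläser and Pfetsch [15] treat branching on general splits. Sheshadri [30] recently proved exponential bounds for pure 0–1 programs and linear cuts derived by semidefinite Lovász–Schrijver steps.

The closest separations are of three kinds. Inequalities of degree four give exponentially shorter proofs than linear cuts [17,26,30], but these inequalities need not be convex. Linear outer approximation can be exponentially slow when the instance itself contains a high-dimensional ball [19]. Finally, Fawzi [14] and Averkov [3] use Ramsey arguments to separate semidefinite cones by the convex sets they can represent with additional variables. We know of no earlier exponential separation of fixed cones by the size of branch-and-cut proofs for linear instances.

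**Contributions** We associate with a proper semialgebraic cone an index $\kappa(\mathcal K)$. It is the number of parameters in the family of linear inequalities that one $\mathcal K$-inequality represents. For each $m$ we give a family of mixed 0–1 linear programs, and determine exactly which of these cones solve it efficiently (Theorem 1).

- If $\kappa(\mathcal K)\ge m$, linearly many steps of one-variable conic lifting suffice.
- If $\kappa(\mathcal K)<m$, branch-and-cut with $\mathcal K$-inequalities has exponential size. This remains true with arbitrary disjunctions on the binary variables, where each term is counted, and with multipliers of any fixed degree in those variables.
- The same lower bound holds for arbitrary closed convex cones in $\mathbb R^{m+1}$, even when each cut has its own cone.

In particular, lifted cuts over $\mathcal Q^3$ can be exponentially more efficient than linear disjunctive cuts, on instances with only linear constraints. The same holds for $\mathcal Q^{p+1}$ against $\mathcal Q^p$, and for $\mathcal S_+^{k+1}$ against $\mathcal S^k_+$. All cuts are in the original variables. The instances have continuous variables and coefficients with $O(n\log n)$ bits.

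**Outline** Section 2 defines the proofs under consideration, and Sect. 3 gives the instances and the main theorem. The short proofs are constructed in Sect. 4. Section 5 establishes the geometric facts about cones that lead to the lower bound in Sect. 6. Section 7 applies the theorem to the standard cones, and Sect. 8 discusses its scope.

We write $[n]=\{1,\dots,n\}$. A cone is *proper* if it is closed, convex, pointed and full-dimensional. A function on a product of sets is *additive* if it is a sum of functions that each depend on one factor. The *density* of a subset of a finite set is its relative size.

## 2 Conic cuts and branch-and-cut proofs

Let $P\subseteq[0,1]^N\times\mathbb R^{N'}$ be a polytope. The first $N$ coordinates of $z$, denoted by $z_B$, are required to be binary. Our upper bound uses only the following elementary step.

**Definition 1** Let $R\subseteq P$ be convex. Inequality (1) is a *lifted inequality* for $R$ if, for some binary variable $z_j$, it is valid for both $R\cap\{z_j=0\}$ and $R\cap\{z_j=1\}$.

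This is the lifting step of [2, Proposition 4], with the integrality of all other variables relaxed. The inequality without column $j$ is valid for the restriction $z_j=0$, and column $j$ is taken from the lifting set. For $\mathcal K=\mathbb R_+$ one obtains the lift-and-project cuts of [4].

Our lower bound allows much stronger steps.

**Definition 2** Let $X\subseteq\{0,1\}^N$ and $d\ge0$. The set $R^d(X)$ consists of the means $\mathbb E[\zeta]$ of all finitely supported random vectors $\zeta$ such that $\zeta_B\in X$ and

$$\mathbb E[\chi(\zeta_B)\,\zeta]\,/\,\mathbb E[\chi(\zeta_B)]\in R$$

for every polynomial $\chi$ of degree at most $d$ that is nonnegative and not identically zero on the support of $\zeta_B$.

We have $R^d(X)\subseteq R^0(X)=\{z\in R:z_B\in\operatorname{conv}X\}$. Also, $R^d(X)$ contains every $z\in R$ with $z_B\in X$.

The moments of $\zeta$ satisfy the linearized product of any linear inequality valid for $R$ with any such $\chi$, and they form positive semidefinite moment matrices. Hence $R^d(X)$ is contained in the Sherali–Adams and Lasserre relaxations of $R$ with multipliers of degree at most $d$ in the binary variables [23,29]. Conditioning on one variable at a time shows that it also survives $d$ rounds of the semidefinite Lovász–Schrijver operator on those variables [25].

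**Definition 3** A *disjunction* is a list of sets $X_1,\dots,X_T$ with union $\{0,1\}^N$. A *level-$d$ proof* for $P$ is a finite rooted tree labeled by convex sets, with $P$ at the root and $\emptyset$ at each leaf. An inner node with label $R$ has a disjunction and is of one of two types:

1. A *branching node* has children $R^0(X_1),\dots,R^0(X_T)$.
2. A *cutting node* has one child $R\cap C$, where $C$ is the solution set of a conic inequality and contains $R^d(X_1),\dots,R^d(X_T)$.

The *size* of the proof is the total number of terms in its disjunctions.

This extends the usual model of branch-and-cut with disjunctive cuts [5]. It includes split cuts, multi-term disjunctive cuts, and cuts from the hierarchies above. Coefficients may be arbitrary reals, and each cut may use all earlier cuts on its branch. If $P$ has no point with $z_B$ binary, complete enumeration is a proof of size $2^N$.

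**Definition 4** Let $\mathcal K$ be a proper semialgebraic cone and $e\in\operatorname{int}\mathcal K$. Let $E$ be the set of extreme points of the compact set $\{\ell\in\mathcal K^*:\langle\ell,e\rangle=1\}$. The *index* of $\mathcal K$ is $\kappa(\mathcal K):=\dim E$.

The set $E$ is semialgebraic, and its dimension does not depend on $e$. See [10] for the standard facts on semialgebraic sets used here. A vector $u$ lies in $\mathcal K$ exactly when $\langle\ell,u\rangle\ge0$ for all $\ell\in E$. The index is zero exactly for polyhedral cones, and

$$\kappa(\mathcal Q^p)=p-2,\qquad \kappa(\mathcal S^k_+)=k-1,\qquad \kappa(\mathcal K_1\times\mathcal K_2)=\max\{\kappa(\mathcal K_1),\kappa(\mathcal K_2)\}. \tag{2}$$

Multiplying by $e$ turns any linear inequality into a $\mathcal K$-inequality.

## 3 A family of mixed 0–1 programs

Our instances compute a product $ab$ in two ways and assert that the results differ. Commutativity of multiplication is a familiar test for proof systems [7]. Here the intermediate results are held in continuous variables.

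Fix $m\ge1$ and put $g=m+3$. Let $\rho_1,\dots,\rho_n$ be the first $n$ primes, and set

$$\Pi=\rho_1\cdots\rho_n,\qquad \varepsilon=\Pi^{-2},\qquad H=g\,\Pi\,4^{mn}.$$

The binary variables are $x_l$ for $l\in[mn]$ and $y_{ir}$ for $i\in[g]$, $r\in[n]$. We divide $x$ into $m$ consecutive *blocks* of length $n$, and let $j(l)$ be the block containing index $l$. The $g$ blocks of $y$ are indexed by $i$. Define the linear expressions $t^l\in\mathbb R^m$ and $a^l\in\mathbb R$ by

$$t^l_j=\sum_{k\le l,\ j(k)=j}2^kx_k,\qquad a^l=\sum_{j=1}^mt^l_j,\qquad a=a^{mn}.$$

The continuous variables are $\alpha$, $s_l$, $v_l$, $b_{ir}$ and $w_{ir}$. We use the conventions $s_0=v_0=0$, $b_{i0}=1$ and $w_{i0}=\alpha$, and abbreviate

$$b=\sum_{i=1}^gb_{in},\qquad w=\sum_{i=1}^gw_{in},\qquad v=v_{mn}.$$

Consider the recurrences

$$\begin{aligned}
s_l&=s_{l-1}+x_l\big(2^{l+1}t^{l-1}_{j(l)}+4^l\big), &\qquad b_{ir}&=b_{i,r-1}+y_{ir}(\rho_r-1)b_{i,r-1},\\
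v_l&=v_{l-1}+x_l\,2^lb, & w_{ir}&=w_{i,r-1}+y_{ir}(\rho_r-1)w_{i,r-1}.
\end{aligned}\tag{3}$$

Each has the form $u=f_0+\xi f_1$, with $\xi$ binary and $f_0,f_1$ affine. We model it by

$$|u-f_0|\le H\xi,\qquad |u-f_0-f_1|\le H(1-\xi). \tag{4}$$

Let $P_{m,n}$ be the polytope defined by (4), the bounds $0\le x,y\le1$, and

$$\alpha=a,\qquad w-v\ge\varepsilon. \tag{5}$$

It has $O(n)$ variables and constraints, and its coefficients have $O(n\log n)$ bits.

For binary $x,y$ and real $\alpha$, let $z(x,y,\alpha)$ be the point determined by (3). At this point $s_l=\|t^l\|^2$, $v_l=a^lb$ and $w_{ir}=\alpha b_{ir}$. Hence

$$w-v=(\alpha-a(x))\,b(y), \tag{6}$$

so $P_{m,n}$ has no point with $x,y$ binary. If $|\alpha-a(x)|\le1$, then $|f_1|\le H$ in every recurrence, and $z(x,y,\alpha)$ satisfies (4). Moreover,

$$z(x,y,\alpha)=U_0(x)+b(y)\,U_1(x)+V_0(y)+\alpha\,V_1(y), \tag{7}$$

where $U_0,U_1,a$ are additive over the blocks of $x$, and $V_0,V_1,b$ are additive over the blocks of $y$. The four terms hold the coordinates $(x,s_l)$, $(v_l)$, $(y,b_{ir})$ and $(\alpha,w_{ir})$, respectively.

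**Theorem 1** *Fix $m\ge1$, $d\ge0$ and a proper semialgebraic cone $\mathcal K$.*

(a) *If $\kappa(\mathcal K)\ge m$, then $P_{m,n}$ can be made empty by successively adding $3(m+1)n$ lifted $\mathcal K$-inequalities. For $\mathcal K=\mathcal Q^{m+2}$ and $\mathcal K=\mathcal S^{m+1}_+$, their coefficients can be taken rational with $O(n\log n)$ bits.*

(b) *If $\kappa(\mathcal K)<m$, then every level-$d$ proof for $P_{m,n}$ whose cuts are $\mathcal K$-inequalities has size $2^{\Omega(n)}$.*

(c) *Every level-$d$ proof for $P_{m,n}$ whose cuts are over closed convex cones in $\mathbb R^{m+1}$ has size $2^{\Omega(n)}$. These cones need not be semialgebraic, and may depend on $n$ and on the cut.*

*The implied constants depend on $m$ and $d$, and in* (b) *also on $\mathcal K$.*

Since there are $O(n)$ binary variables, the lower bounds are optimal up to the constant in the exponent.

## 4 Short proofs by conic lifting

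We would like to derive $w\le ab\le v$, but these inequalities are not convex. As in the classical convexification of 0–1 quadratic programs [18], we add a large multiple of a convex function that vanishes on the solutions of (3). Completing the square then leaves only $m$ squared terms, at the cost of a small error.

**Proposition 1** *There is a sequence of $3(m+1)n$ functions of the form $M\|u(z)\|^2-\tau(z)$, with $M>0$, $u$ affine with values in $\mathbb R^m$, and $\tau$ affine, having the following properties.*

1. *Each function has an associated binary variable. On each of the two faces of $P_{m,n}$ where that variable is integral, the function is at most a nonnegative combination of its predecessors.*
2. *The last function is at least $\varepsilon/2$ on $P_{m,n}$.*

*All coefficients are rational with $O(n\log n)$ bits.*

*Proof* On a face where one binary variable is integral, the recurrences switched by that variable hold exactly. The sequence has three parts.

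First, let $\Delta_l=\|t^l\|^2-s_l$ and $\Delta=\Delta_{mn}$. Then $\Delta_0=0$, and $\Delta_l=\Delta_{l-1}$ whenever $x_l\in\{0,1\}$. The sequence begins with $\Delta_1,\dots,\Delta_{mn}$.

Second, put $M_0=mg\Pi^3$ and $M_r=\rho_rM_{r-1}$, and define

$$\varphi_{ir}=w_{ir}-a\,b_{ir}+\frac{m}{4M_r}b_{ir}^2+M_r\Delta-\frac{mM_r}{4M_0^2}.$$

Since $\alpha=a$, we have $\varphi_{i0}=M_0\Delta$ on $P_{m,n}$. For $r\ge1$,

$$\begin{aligned}
\varphi_{ir}&=\rho_r\varphi_{i,r-1}&&\text{if }y_{ir}=1,\\
\varphi_{ir}&\le\varphi_{i,r-1}+(M_r-M_{r-1})\Delta&&\text{if }y_{ir}=0.
\end{aligned}$$

We append $\varphi_{i1},\dots,\varphi_{in}$ for each $i\in[g]$.

Third, put $M=gM_n$ and define

$$\psi_l=w-v+v_l-a^lb+\frac{m}{4M}b^2+M\Delta_l-\frac{mM}{4M_0^2}.$$

From $b^2\le g\sum_ib_{in}^2$ we get $\psi_{mn}\le\sum_i\varphi_{in}$. If $x_l\in\{0,1\}$, then $v_l-a^lb=v_{l-1}-a^{l-1}b$, and hence $\psi_{l-1}=\psi_l$. We append $\psi_{mn-1},\dots,\psi_0$. On $P_{m,n}$,

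$$\psi_0\ge w-v-\frac{mg\Pi}{4M_0}\ge\varepsilon-\frac\varepsilon4.$$

The sequence has $(2m+g)n=3(m+1)n$ terms. They have the required form because, for any $M>0$ and scalar $c$,

$$M\|t^l\|^2-a^lc+\frac{m}{4M}c^2=M\Big\|t^l-\frac{c}{2M}\mathbf 1\Big\|^2. \qquad\square$$

To treat other cones, we show that a cone of index at least $m$ has affine preimages arbitrarily close to a paraboloid.

**Lemma 1** *Let $\mathcal K\subseteq\mathbb R^p$ be proper and semialgebraic with $\kappa(\mathcal K)\ge m$. For every bounded $W\subseteq\mathbb R^m$ and $\eta>0$ there is an affine map $A:\mathbb R^{m+1}\to\mathbb R^p$ such that, for $u\in W$ and $\tau\in\mathbb R$,*

$$\|u\|^2\le\tau\ \Longrightarrow\ A(u,\tau)\in\mathcal K\ \Longrightarrow\ \|u\|^2\le\tau+\eta.$$

*Proof* By padding $u$ with zeros, we may assume $m=\kappa(\mathcal K)$. The closure $\bar E$ is semialgebraic of dimension $m$. Hence there is an open set $O$ such that $\bar E\cap O$ is a nonempty $C^2$ submanifold of dimension $m$.

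We use the farthest-point argument from Straszewicz's theorem. Choose $\ell^*\in E\cap O$. As an extreme point, it lies outside the compact set $\operatorname{conv}(\bar E\setminus O)$. Some Euclidean ball, with center $c$, therefore contains $\bar E\setminus O$ but not $\ell^*$. A point $\ell_0\in\bar E$ farthest from $c$ lies in $O$. Expanding $\|\ell-c\|^2\le\|\ell_0-c\|^2$ gives

$$G(\ell):=2\langle\ell_0-c,\ell_0-\ell\rangle\ge\|\ell-\ell_0\|^2\qquad(\ell\in\bar E). \tag{8}$$

Thus the restriction of $G$ to the manifold has a minimum at $\ell_0$ with positive definite Hessian. Projection onto the tangent space, followed by a linear change of coordinates, gives an affine map $\pi:\mathbb R^p\to\mathbb R^m$ with the following properties: $\pi(\ell_0)=0$, the map is a chart of $\bar E$ near $\ell_0$, and $G=(1+o(1))\|\pi\|^2$ on $\bar E$ as $\ell\to\ell_0$.

For $\theta>0$, let

$$\Gamma_\theta(u)=\theta^{-2}\min_{\ell\in\bar E}\big(G(\ell)-2\theta\langle u,\pi(\ell)\rangle\big).$$

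The minimum is nonpositive, so by (8) each minimizer is within $O(\theta)$ of $\ell_0$, uniformly for $u\in W$. At such points the scaled objective is

$$\|\pi(\ell)/\theta-u\|^2-\|u\|^2+o(1).$$

For small $\theta$, some point of $\bar E$ within $O(\theta)$ of $\ell_0$ has $\pi(\ell)=\theta u$. We can therefore fix $\theta$ with $|\Gamma_\theta(u)+\|u\|^2|\le\eta/2$ on $W$.

Define $A(u,\tau)$ by requiring

$$\langle\ell,A(u,\tau)\rangle=G(\ell)-2\theta\langle u,\pi(\ell)\rangle+\theta^2(\tau+\eta/2)$$

on the hyperplane $\langle\ell,e\rangle=1$. Then $A$ is affine, and $A(u,\tau)\in\mathcal K$ exactly when $\Gamma_\theta(u)+\tau+\eta/2\ge0$. □

*Proof of Theorem 1(a)* Denote the functions of Proposition 1 by $f_1,\dots,f_L$. Successively adding $f_k\le0$ gives lifted inequalities that make $P_{m,n}$ empty. The inequality $M\|u\|^2\le\tau$ is equivalent to each of

$$(2u,\ \tau/M-1,\ \tau/M+1)\in\mathcal Q^{m+2},\qquad \begin{pmatrix}\tau/M&u^\top\\u&I\end{pmatrix}\in\mathcal S^{m+1}_+.$$

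This settles the two special cones.

For general $\mathcal K$, let $c\ge1$ bound the sum of the multipliers in every combination in Proposition 1. Put $\eta_k=(\varepsilon/8)(2c)^{k-L}$. Since $P_{m,n}$ is bounded, Lemma 1 gives a $\mathcal K$-inequality that, on $P_{m,n}$, follows from $f_k\le\eta_k$ and implies $f_k\le2\eta_k$.

The first $k-1$ of these inequalities imply $f_k\le2c\,\eta_{k-1}=\eta_k$ on both relevant faces. Hence the $k$th is a lifted inequality. The last implies $f_L\le\varepsilon/4$, which no point of $P_{m,n}$ satisfies. □

## 5 Thin cones

The lower bound depends on the cone only through the following property. Recall that $m$ and $g=m+3$ are fixed.

**Definition 5** Let $q\ge2$. A closed convex cone $\mathcal K\subseteq\mathbb R^p$ is *$q$-thin* if it has a description $\mathcal K=\{u:\langle\ell,u\rangle\ge0\text{ for all }\ell\in\mathcal L\}$ and the following hold.

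(T1) No additive $f:[q]^m\to\mathbb R^p$ satisfies both $f(\omega)\notin\mathcal K$ for all $\omega$ and $f(\omega)+f(\omega')\in\mathcal K$ for all $\omega\ne\omega'$.

(T2) For every additive $f:[q]^g\to\mathbb R^p\times\mathbb R$, some point of $[q]^g$ is not the unique minimizer of $\langle\xi,f\rangle$ for any $\xi\in\mathcal L\times\mathbb R$.

Condition (T1) excludes an additive analogue of the hiding sets of Kaibel and Weltge [20]. Two grid points are *neighbors* if they differ in exactly one coordinate. A point is the unique minimizer of a real additive function exactly when all its neighbors have larger values.

The next lemma is a finite version of the model-theoretic principle that dimension bounds dp-rank in real closed fields; compare [21]. We give a direct proof.

**Lemma 2** *Let $\mathcal L\subseteq\mathbb R^p$ be semialgebraic with $\dim\mathcal L<k$. For all sufficiently large $q$ and every additive $f:[q]^k\to\mathbb R^p$, some point is not the unique minimizer of $\langle\ell,f\rangle$ for any $\ell\in\mathcal L$.*

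*Proof* On a fixed real variety of dimension at most $k-1$, any $M\ge1$ linear forms have at most $cM^{k-1}$ sign patterns, where $c$ depends only on the variety [6]. Apply this to the Zariski closure of $\mathcal L$, and choose $r$ with $2^r>cr^{k-1}$.

Write $f(\omega)=\sum_jf_j(\omega_j)$. In factor $j$, say that $\ell$ *descends* on a pair $i<i'$ if $\langle\ell,f_j(i)\rangle>\langle\ell,f_j(i')\rangle$. Color each set $i_1<\dots<i_{2r}$ by the collection of descent patterns that $\mathcal L$ realizes on

$$(i_1,i_2),\ (i_3,i_4),\ \dots,\ (i_{2r-1},i_{2r}).$$

Every color is a proper subset of $\{0,1\}^r$. Given $M$, Ramsey's theorem provides, for large $q$, an $M$-element subset of each factor on which the color is constant. Restrict to these subsets and renumber each as $[M]$.

Call $i$ a *valley* of $\ell$ if $1<i<M$ and $\ell$ descends on $(i-1,i)$ but not on $(i,i+1)$. Suppose that $\ell$ has $2r$ valleys in one factor. Take every second valley, and choose one of its two adjacent pairs. The resulting $r$ pairs are disjoint and can be given any descent pattern, including one missing from the common color. Hence there are fewer than $2r$ valleys in each factor.

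Each coordinate of a unique minimizer is a valley or an endpoint. The descents on consecutive pairs in all factors thus leave at most $(2r+1)^k$ candidates. There are at most $c(kM)^{k-1}$ patterns of these descents. For large $M$ we have $c(kM)^{k-1}(2r+1)^k<M^k$, which proves the lemma. □

**Proposition 2** *A proper semialgebraic cone $\mathcal K$ with $\kappa(\mathcal K)<m$ is $q$-thin for some $q$.*

*Proof* Take $\mathcal L=E$. Suppose $f$ violates (T1). For each $\omega$, some $\ell\in E$ is negative at $f(\omega)$. It is nonnegative at $f(\omega)+f(\omega')$, hence positive at $f(\omega')$, for all $\omega'\ne\omega$. Thus every point is a unique minimizer, contrary to Lemma 2 for large $q$. Condition (T2) follows from Lemma 2 because $\dim(E\times\mathbb R)\le m<g$. □

For cones of small dimension no algebraic assumption is needed. The obstruction in (T1) is then essentially Sanyal's theorem that a product of $m$ sufficiently large simplices cannot keep all its vertices under a projection to $\mathbb R^m$ [28]. As we do not need the best $q$, an elementary argument suffices.

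**Proposition 3** *There is a $q$, depending only on $m$, such that every closed convex cone $\mathcal K\subseteq\mathbb R^{m+1}$ is $q$-thin.*

*Proof* A *cell* is a product of $m$ two-element subsets of $[q]$. By the product Ramsey theorem [16], we can choose $q\ge3$ so that every two-coloring of the cells is constant on the cells within some product of three-element sets. Take $\mathcal L=\mathcal K^*$, and write $f=\sum_jf_j$ for additive maps.

For (T2), the $m+3$ vectors $f_j(2)-f_j(1)$ in $\mathbb R^{m+2}$ have a nontrivial linear relation, with coefficients $\lambda_j$. Let $\omega_j=1$ if $\lambda_j\ge0$, and $\omega_j=2$ otherwise. Then

$$\sum_j|\lambda_j|\big(f_j(3-\omega_j)-f_j(\omega_j)\big)=0.$$

So no linear functional of $f$ increases from $\omega$ to all its neighbors.

Now suppose $f$ violates (T1). For each $\omega$, choose $\ell_\omega\in\mathcal K^*$ with value $-1$ at $f(\omega)$. Its value at every other $f(\omega')$ is at least $1$. The sum of all the $\ell_\omega$ is therefore positive at every $f(\omega)$. Adding a suitable positive multiple of this sum to each $\ell_\omega$, we may assume

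$$\langle\ell_\omega,f(\omega)\rangle=0,\qquad \langle\ell_\omega,f(\omega')\rangle>0\quad(\omega'\ne\omega). \tag{9}$$

Consider a cell $\prod_j\{i_j,i'_j\}$ with $i_j<i_j'$, and put $u_j=f_j(i_j')-f_j(i_j)$. The determinant $\det(f(\omega),u_1,\dots,u_m)$ is the same for all corners $\omega$ of the cell. We claim that it is nonzero.

Otherwise there is a nontrivial relation $\lambda_0f(i_1,\dots,i_m)+\sum_j\lambda_ju_j=0$ with $\lambda_0\ge0$. Choose $\omega_j=i_j$ if $\lambda_j\ge\lambda_0/2$, and $\omega_j=i'_j$ otherwise. Then

$$\lambda_0f(\omega)+\sum_{j:\,\omega_j=i_j}\lambda_ju_j+\sum_{j:\,\omega_j=i'_j}(\lambda_0-\lambda_j)(-u_j)=0.$$

The coefficients in the two sums are nonnegative and not all zero. Their vectors lead from $f(\omega)$ to the images of neighbors. Applying $\ell_\omega$ contradicts (9), and the claim follows.

Color each cell by the sign of its determinant. Choose triples $\omega_j^-<\omega_j<\omega_j^+$ whose cells all have the same color. By (9), $\ell_\omega$ is negative on $f_j(\omega_j)-f_j(\omega_j^-)$ and positive on $f_j(\omega_j^+)-f_j(\omega_j)$. Some positive combination $u_j^*$ of these two vectors is thus orthogonal to $\ell_\omega$.

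The vectors $f(\omega),u_1^*,\dots,u_m^*$ lie in a hyperplane, so their determinant is zero. By multilinearity, it is also a positive combination of $2^m$ nonzero determinants of the same sign. This is a contradiction. □

## 6 The lower bound

By Propositions 2 and 3, parts (b) and (c) of Theorem 1 follow from the next result.

**Theorem 2** *Fix $m$, $d$ and $q$. Every level-$d$ proof for $P_{m,n}$ whose cuts are over $q$-thin cones has size $2^{\Omega(n)}$.*

The relaxation contains averages of points in which $\alpha$ is slightly too large for some $y$ and slightly too small for others. These errors can cancel in $\alpha=a$ without canceling in $w-v$. We show that all such averages survive a cut, once an exponentially small fraction of the binary assignments is discarded. Discarding a small set at every step is the scheme of Razborov's approximation method [27]. It is combined with signed weights, in a different construction, in [30].

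Throughout this section $n$ is sufficiently large. Put

$$n_0=\left\lfloor\frac{n}{(6g+1)q^m}\right\rfloor,\qquad Y=\{y\in\{0,1\}^{gn}:y_{ir}=0\text{ for all }i\text{ and all }r>n_0\}.$$

Thus $Y$ is a product of $g$ sets of size $2^{n_0}$. Let $D_0=\{0,1\}^{mn}\times Y$. Sums without an index run over $Y$.

**Definition 6** A pair $(\mu,\nu)$ of real functions on $Y$ is *admissible* if

$$|\nu|\le\mu/8,\qquad \sum\mu=1,\qquad\sum\nu=0,\qquad\sum\nu b=\varepsilon.$$

For any pair, admissible or not, let

$$Z(x;\mu,\nu)=\sum_y\big(\mu(y)\,z(x,y,a(x))+\nu(y)V_1(y)\big).$$

A convex set $R$ *carries* $D\subseteq D_0$ if $Z(x;\mu,\nu)\in R$ whenever $(\mu,\nu)$ is admissible and $\{x\}\times\operatorname{supp}\mu\subseteq D$.

**Lemma 3** *The polytope $P_{m,n}$ carries $D_0$. If $R$ carries $D$, then $R^0(X)$ carries every subset of $D\cap X$.*

*Proof* Let $(\mu,\nu)$ be admissible, and draw $y$ from $\mu$. By (7), $Z(x;\mu,\nu)$ is the mean of

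$$\zeta=z\big(x,y,a(x)+\nu(y)/\mu(y)\big). \tag{10}$$

Every value of $\zeta$ satisfies (4) and the bounds. The mean satisfies (5), by (6) and the last two conditions of admissibility. The second assertion holds because $\zeta_B=(x,y)$. □

We next find points that survive Definition 2. Put $k=2d+1$, and fix a partition of $[n_0]$ into $k$ parts of size at least $\lfloor n_0/k\rfloor$.

A *line* is a subset of $Y$ obtained by fixing all blocks but one. A *box* is a subset of a line obtained by allowing exactly two bit patterns on each of the $k$ parts of the free block. A box has $2^k$ points. It is determined by two opposite corners, so there are at most $|Y|^2$ boxes.

Functions on a box are extended by zero to $Y$. Such a function is *balanced* if its values on the box are positive and within a factor $3$ of each other.

**Lemma 4** *For each box $\beta$ there is a linear map $\Lambda_\beta$ on the functions on $\beta$ with the following properties.*

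1. *$\sum\Lambda_\beta\mu=0$ and $\sum b\,\Lambda_\beta\mu=\varepsilon\sum\mu$.*
2. *If $\mu$ is balanced, then $|\Lambda_\beta\mu|\le\mu/8$.*
3. *Suppose $R$ carries $D$ and $\{x\}\times\beta\subseteq D\cap X$. If $\mu$ is balanced and $\sum\mu=1$, then $Z(x;\mu,\Lambda_\beta\mu)\in R^d(X)$.*

*Proof* Let $i$ be the free block, and let $\pi_j(y)$ be the product of $\rho_r^{y_{ir}}$ over part $j$. By unique factorization, $\pi_j$ takes two distinct positive integer values on $\beta$. The products $\pi_I=\prod_{j\in I}\pi_j$, for $I\subseteq[k]$, thus form a basis of the functions on $\beta$. On $\beta$, the function $b$ is $\pi_{[k]}$ plus a constant.

Define a linear map $J$ by

$$J\pi_I=0\quad(|I|\le d),\qquad J\pi_I=\pi_I/\pi_{[k]}\quad(|I|>d).$$

A polynomial $\chi$ in $y$ of degree at most $d$ is a sum of functions that each depend on at most $d$ parts. On $\beta$, it therefore lies in the span of the $\pi_I$ with $|I|\le d$. It also lies in the span of the $1/\pi_I$ with $|I|\le d$. Since $\pi_{[k]}/\pi_I=\pi_{[k]\setminus I}$ and $k-d>d$, we obtain $J\chi=0$ and $J(b\chi)=\chi$.

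Let $\Lambda_\beta$ be $\varepsilon$ times the transpose of $J$ in the basis of point indicators. Then

$$\sum\chi\,\Lambda_\beta\mu=0,\qquad\sum\chi b\,\Lambda_\beta\mu=\varepsilon\sum\chi\mu. \tag{11}$$

Taking $\chi=1$ proves the first property.

The indicator of a point is $\prod_j(\pi_j-c'_j)/(c_j-c_j')$, where $c_j$ is the value of $\pi_j$ at the point and $c'_j$ is its other value. Its coefficients in the basis $(\pi_I)$ have absolute sum at most $\prod_j(1+c_j')\le2^k\Pi$. Since $|J\pi_I|\le1$ pointwise, the entries of $J$ are at most $2^k\Pi$ in absolute value. For balanced $\mu$ and large $n$, this gives

$$|\Lambda_\beta\mu|\le\varepsilon\,2^k\Pi\sum\mu\le\frac{3\cdot4^k}{\Pi}\,\mu\le\frac\mu8\qquad\text{on }\beta.$$

For the third property, take $\zeta$ as in (10), with $\nu=\Lambda_\beta\mu$. Let $\chi$ be as in Definition 2, restricted to the fixed $x$ and scaled so that $\sum\chi\mu=1$. By (11) and the second property, $(\chi\mu,\chi\nu)$ is admissible. Hence $\mathbb E[\chi\zeta]=Z(x;\chi\mu,\chi\nu)\in R$. □

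Dense sets contain boxes, by the following form of an argument of Erdős [13].

**Lemma 5** *Let $W\subseteq A_1\times\dots\times A_r$ have density $\delta$. Draw $s$ independent uniform elements from each $A_j$. With probability at least $\delta^{s^r}$, all $s^r$ resulting tuples lie in $W$. If $W$ contains no product of $s$-element sets, then $\delta^{s^r}\le rs^2/\min_j|A_j|$.*

*Proof* Begin with one sample from each factor, for which the probability is $\delta$. Replacing one sample in a factor by $s$ samples raises the probability, conditional on the other factors, to the power $s$. By Jensen's inequality, the new unconditional probability is at least the $s$th power of the old one. Do this for each factor.

If $W$ contains no product of $s$-element sets, the event requires a repeated sample. Its probability is then at most $rs^2/\min_j|A_j|$. □

In particular, a subset of a line that contains no box has density at most

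$$\gamma:=\big(4k\,2^{-\lfloor n_0/k\rfloor}\big)^{1/2^k}=2^{-\Omega(n)}. \tag{12}$$

Now consider a cutting node whose label $R$ carries $D$. Let its disjunction be $X_1,\dots,X_T$ and its cut be $C=\{z:h-Fz\in\mathcal K\}$, where $\mathcal K$ is $q$-thin. Call a box $\beta$ *good for $x$* if $\{x\}\times\beta\subseteq D\cap X_c$ for some $c$.

Let $\bar b(\beta)$ be the average of $b$ over $\beta$. Let $\Theta$ be the polytope of nonnegative vectors $\theta=(\theta_\beta^+,\theta^-_\beta)$, indexed by all boxes, such that

$$\sum_\beta\theta^+_\beta=\sum_\beta\theta_\beta^-=\frac12,\qquad\sum_\beta(\theta_\beta^+-\theta_\beta^-)\,\bar b(\beta)=8\varepsilon. \tag{13}$$

For $\theta\in\Theta$, put

$$Z(x;\theta)=\sum_{\beta}\sum_{\pm}\theta^\pm_\beta\,2^{-k}\sum_{y\in\beta}z\big(x,y,a(x)\pm\tfrac18\big).$$

Call $\theta$ *good for $x$* if every box in its support is good for $x$. The next lemma is the central step. It trades an error in $\alpha$ for a change of weights between two values of $x$.

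**Lemma 6** *If $\theta\in\Theta$ is good for two distinct vectors $x$ and $x'$, then the midpoint of $Z(x;\theta)$ and $Z(x';\theta)$ lies in $C$.*

*Proof* Index the positive entries of $\theta$ by $i$. Let $\mu_i$ spread the $i$th entry uniformly over its box. Put $\nu_i=\pm\mu_i/8$ according to the superscript of that entry, and let $\Lambda_i$ be the map of that box. By (13), the pair $(\mu,\nu)=\sum_i(\mu_i,\nu_i)$ is admissible, and $Z(\,\cdot\,;\theta)=Z(\,\cdot\,;\mu,\nu)$.

The integers $a(x)$ and $a(x')$ are distinct. Define

$$\sigma_i=\frac{2(\nu_i-\Lambda_i\mu_i)}{a(x)-a(x')},\qquad\sigma=\sum_i\sigma_i.$$

By Lemma 4, $|\sigma_i|\le\mu_i/2$, so both $\mu_i+\sigma_i$ and $\mu_i-\sigma_i$ are balanced. The same lemma gives $\sum\sigma=\sum\sigma b=0$. Therefore (7) yields

$$Z(x;\sigma,0)-Z(x';\sigma,0)=(a(x)-a(x'))\sum\sigma V_1=2\sum\Big(\nu-\sum_i\Lambda_i\mu_i\Big)V_1.$$

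It follows by linearity that

$$Z(x;\mu,\nu)+Z(x';\mu,\nu)=\sum_i\Big[Z\big(x;\mu_i+\sigma_i,\Lambda_i(\mu_i+\sigma_i)\big)+Z\big(x';\mu_i-\sigma_i,\Lambda_i(\mu_i-\sigma_i)\big)\Big].$$

By Lemma 4, each term on the right is its mass $\sum(\mu_i\pm\sigma_i)$ times a point of some $R^d(X_c)\subseteq C$. The masses add up to $2$, and $C$ is convex. □

**Proposition 4** *The set $R\cap C$ carries some $D'\subseteq D$ with $|D\setminus D'|\le T\,2^{-\Omega(n)}|D_0|$. The implied constant depends only on $m$, $d$ and $q$.*

*Proof* We make two deletions from $D$, and then verify that what remains is carried.

*Step 1: deleting points.* For each $x$ and each sign, the map

$$f_x^\pm(y)=\Big(h-Fz\big(x,y,a(x)\pm\tfrac18\big),\ b(y)\Big)$$

is additive over the $g$ blocks of $Y$. Delete $(x,y)\in D$ if there are a sign and a vector $\xi\in\mathcal L\times\mathbb R$ such that the average of $\langle\xi,f_x^\pm\rangle$ over every box good for $x$ exceeds $\langle\xi,f_x^\pm(y)\rangle$.

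Fix $x$, a sign and a term $X_c$, and write $f=f_x^\pm$. Let $W$ be the set of $y$ for which $(x,y)\in D\cap X_c$ is deleted with this sign. Choose a witness $\xi_y$ for each $y\in W$. On any line through $y$, the points $y'\in W$ satisfying

$$\langle\xi_y,f(y')\rangle\le\langle\xi_y,f(y)\rangle \tag{14}$$

contain no box, since such a box would be good for $x$. Their density in the line is thus at most $\gamma$.

Draw $q$ independent uniform values of each block, obtaining points $y(\omega)$ for $\omega\in[q]^g$. If all these points lie in $W$, then (T2) gives neighbors $\omega,\omega'$ for which $y=y(\omega)$ and $y'=y(\omega')$ satisfy (14).

There are at most $gq^{g+1}$ ordered pairs of neighbors. For a fixed pair, conditional on $y(\omega)$, the point $y(\omega')$ is uniform on a line through $y(\omega)$. Hence all the points lie in $W$ with probability at most $gq^{g+1}\gamma$. By Lemma 5, the density of $W$ is at most $(gq^{g+1}\gamma)^{1/q^g}=2^{-\Omega(n)}$. Summing over signs and terms shows that Step 1 deletes a set of density at most $T2^{-\Omega(n)}$ in $D_0$.

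*Step 2: deleting values of $x$.* For each vertex $\theta$ of $\Theta$, let

$$W_\theta=\{x:\theta\text{ is good for }x\text{ and }Z(x;\theta)\notin C\}.$$

Delete all $(x,y)$ with $x$ in some $W_\theta$.

By (7), the map $x\mapsto h-FZ(x;\theta)$ is additive over the $m$ blocks of $x$. Its values on $W_\theta$ lie outside $\mathcal K$. By Lemma 6, the sum of its values at two distinct points of $W_\theta$ lies in $\mathcal K$. Condition (T1) now shows that $W_\theta$ contains no product of $q$-element sets. By Lemma 5, its density is at most

$$(mq^22^{-n})^{1/q^m}\le mq^2\,2^{-(6g+1)n_0}.$$

Since (13) consists of three equations, a vertex of $\Theta$ has at most three positive entries, and it is determined by its support. There are thus at most $(2|Y|^2)^3=8\cdot2^{6gn_0}$ vertices. Step 2 deletes a set of density at most $8mq^22^{-n_0}=2^{-\Omega(n)}$.

*Step 3: the remaining set $D'$ is carried.* Let $(\mu,\nu)$ be admissible with $\{x\}\times\operatorname{supp}\mu\subseteq D'$. The point $Z=Z(x;\mu,\nu)$ lies in $R$. Suppose that $Z\notin C$, and choose $\ell\in\mathcal L$ with $\langle\ell,h-FZ\rangle<0$. Put

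$$\mu^\pm=\frac{\mu\pm8\nu}2\ge0,\qquad G^\pm(y)=\Big\langle\ell,\ h-Fz\big(x,y,a(x)\pm\tfrac18\big)\Big\rangle.$$

Then $\sum\mu^+G^++\sum\mu^-G^-=\langle\ell,h-FZ\rangle<0$.

Let $y\in\operatorname{supp}\mu$, and let $\bar G^\pm(\beta)$ denote the average of $G^\pm$ over $\beta$. Since $(x,y)$ survived Step 1, there are boxes good for $x$, and for each sign

$$\min_{\beta\text{ good for }x}\Big(\bar G^\pm(\beta)+\lambda\big(\bar b(\beta)-b(y)\big)\Big)\le G^\pm(y)\qquad\text{for all }\lambda\in\mathbb R.$$

By linear programming duality, there is a probability distribution $p_y^\pm$ on the good boxes under which $\bar b$ has mean $b(y)$ and $\bar G^\pm$ has mean at most $G^\pm(y)$.

Set $\theta^\pm_\beta=\sum_y\mu^\pm(y)\,p_y^\pm(\beta)$. Then $\theta$ satisfies (13), is good for $x$, and has $\langle\ell,h-FZ(x;\theta)\rangle<0$. It is a convex combination of vertices of $\Theta$ whose supports lie within its own. At least one of these vertices satisfies the same strict inequality. Thus $x$ was deleted in Step 2, a contradiction. □

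*Proof of Theorem 2* Assign to each node a set carried by its label, starting with $D_0$ at the root. At a branching node with set $D$, partition $D$ into subsets of $X_1,\dots,X_T$ and pass them to the children, using Lemma 3. At a cutting node, pass on the set $D'$ of Proposition 4.

The label of a leaf is empty. By Lemma 4, its set contains no $\{x\}\times\beta$. Applying (12) to parallel lines shows that this set has density at most $\gamma$ in $D_0$. In particular, the root is not a leaf.

A proof of size $S$ therefore has at most $S$ leaves. Every element of $D_0$ is either deleted at a cutting node or reaches a leaf. Hence

$$1\le S\,2^{-\Omega(n)}+S\gamma,$$

and $S=2^{\Omega(n)}$. □

## 7 Linear, conic quadratic and semidefinite cuts

Write $\mathcal K\prec\mathcal K'$ if there are infeasible mixed 0–1 linear programs, with $O(n)$ variables and polynomial encoding length, that have two properties. First, $O(n)$ lifted $\mathcal K'$-inequalities make the relaxation empty. Second, for each fixed $d$, every level-$d$ proof with $\mathcal K$-inequalities has size $2^{\Omega(n)}$.

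**Corollary 1** *If $\mathcal K$ and $\mathcal K'$ are proper semialgebraic cones with $\kappa(\mathcal K)<\kappa(\mathcal K')$, then $\mathcal K\prec\mathcal K'$. In particular,*

$$\mathbb R_+\prec\mathcal Q^3\prec\mathcal Q^4\prec\cdots,\qquad \mathbb R_+\prec\mathcal S^2_+\prec\mathcal S^3_+\prec\cdots,\qquad \mathcal S^k_+\prec\mathcal Q^{k+2}.$$

*Proof* Apply Theorem 1 with $m=\kappa(\mathcal K')$, and use (2). □

The last relation shows that the dimension of a cone does not determine its strength, since $\mathcal S^k_+$ has dimension $k(k+1)/2$. By the product rule in (2), any fixed finite collection of proper semialgebraic cones is exponentially outperformed on some family by a single second-order cone.

**Corollary 2** *A proper semialgebraic cone $\mathcal K$ satisfies $\mathbb R_+\prec\mathcal K$ if and only if it is not polyhedral.*

*Proof* A nonpolyhedral cone has positive index, so Corollary 1 applies. If $\mathcal K$ is polyhedral, each lifted $\mathcal K$-inequality can be replaced by a fixed number of lifted linear inequalities. □

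*Example 1* Take $m=1$. The $6n$ inequalities of Proposition 1 are over $\mathcal Q^3$, the cone used in [2, Sect. 4], and they make $P_{1,n}$ empty. Branch-and-cut with split cuts and general split branching needs $2^{\Omega(n)}$ steps.

Now take $m=2$. Then $9n$ lifted inequalities over $\mathcal Q^4$ suffice. By Theorem 1(c), exponential size is necessary with any mixture of three-dimensional cones, including $\mathcal Q^3$, the exponential cone and the three-dimensional power cones.

## 8 Final remarks

The lower bound also applies to optimization. Remove the last constraint in (5) and maximize $w-v$. The optimal value is zero, and any branch-and-cut tree that proves a bound below $\varepsilon$ gives a proof for $P_{m,n}$.

The difficulty does not come from the weakness of (4). Lemma 3, and hence Theorem 2, remains true if (4) is replaced by the convex hull of all points $z(x,y,\alpha)$ with $|\alpha-a(x)|\le1$.

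The results have several restrictions. The instances are constructed for the purpose and require exponential precision, and the constants obtained from Ramsey's theorem are poor. The lower bound does not cover new variables that persist between cuts, disjunctions on continuous variables, or multipliers that depend on continuous variables. Finally, the index classifies cones on the families $P_{m,n}$. We have not shown that cones of equal index are equally strong on all instances, nor that the hierarchy holds for pure 0–1 programs.
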